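\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\tmix}{\tau_{\mathrm{unif}}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{span}}}
\newcommand{\infn}[1]{\Vert #1\Vert_{\infty}}
\DeclareMathOperator{\clip}{clip}

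\title{The Plug-in Approach for Average-Reward MDPs:\\
Sharp Span-Based Rates without Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sharp analysis of the plug-in approach for average-reward Markov decision
processes (MDPs) with a generative model. Let $H$ be the optimal bias span, $D$ the
diameter and $\tmix$ the uniform mixing time. We prove that solving the unmodified
empirical MDP yields an $\varepsilon$-optimal policy from
\[
O\Big(SA\Big(\frac{H}{\varepsilon^2}+\min\Big\{\frac{D}{\varepsilon},\,\tmix\Big\}\Big)
\log\frac{SA}{\delta}\Big)
\]
samples, and that the second term is necessary for this algorithm. Earlier bounds had $D$
or the empirical bias span in the $\varepsilon^{-2}$ term. We then show that the second
term disappears if the empirical MDP is anchored with probability of order
$\log(SA/\delta)/n$, where $n$ is the number of samples per state-action pair. This
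attains the minimax complexity $O(SAH\varepsilon^{-2}\log(SA/\delta))$ for nonadaptive
sampling, with no extra logarithms and no knowledge of $H$. The same algorithm uses
$O(SA(B+H)\varepsilon^{-2}\log(SA/\delta))$ samples in general multichain MDPs with
transient time $B$, without knowing $B$ or $H$. The proofs rest on a concentration
inequality for the difference between the empirical and true optimal value functions,
whose contribution we show to be of second order.
\end{abstract}

\section{Introduction}

In average-reward reinforcement learning one seeks a policy with the largest long-run
reward per step in an unknown Markov decision process (MDP). Given $n$ sampled transitions
from every state-action pair, the simplest method is the \emph{plug-in} approach, which
returns an optimal policy of the empirical MDP. The best error that any method can
guarantee from such data is of order $\sqrt{HL/n}$, where $H$ is the span of the optimal
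bias $h^\star$ and $L$ is of order $\log(SA/\delta)$ \cite{zc24,zc26a}. This paper
determines how close the plug-in approach comes to that rate.

Zurek and Chen \cite[Theorem 1]{zc25a} gave the first analysis of the method. On the event
that the empirical MDP is weakly communicating, they bounded its error by a constant times
\begin{equation}\label{eq:old}
\sqrt{\frac{\spn{h^\star}+\spn{\hhat^\star}+1}{n}\,
\log^3\Big(\frac{SAn}{\delta(1-\widehat\gamma^\star)}\Big)},
\end{equation}
where $\hhat^\star$ is the empirical optimal bias and $\widehat\gamma^\star$ is a random
discount factor. They recently obtained the bound $O(\sqrt{DL/n})$ in terms of the diameter
$D$ \cite{zc26a}. Both $\spn{\hhat^\star}$ and $D$ can be far larger than $H$. An example
in \cite{zc25a} shows that they cannot simply be deleted, which suggested that
\eqref{eq:old} has the right form.

We show that these quantities belong only in a term of order $1/n$. The error of the
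plug-in approach is $O(\sqrt{HL/n}+DL/n)$, and a similar bound holds with the empirical span
in place of $D$. In a uniformly mixing MDP the error is $O(\sqrt{HL/n})$ as soon as $n$
exceeds a constant times $\tmix L$. A three-state example shows that neither the term
$DL/n$ nor the threshold $\tmix L$ can be reduced.

We also study \emph{anchoring}, which adds to every empirical transition a probability
$\eta$ of jumping to a fixed state. With $\eta=L/n$ the error is $O(\sqrt{HL/n})$ in every
weakly communicating MDP. To our knowledge this is the first algorithm to attain the minimax
span-based rate up to a constant without knowing $H$; whether an extra $\log\log n$ could
be avoided was left open in \cite{zc26a}. The same algorithm attains the optimal rate for
multichain MDPs, up to at most a logarithm, without prior knowledge. That extension was
proposed as future work in \cite{zc25b}.

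\subsection{Related Work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{llll}
\toprule
Algorithm & Samples per state-action pair & Reference & Prior knowledge\\
\midrule
Plug-in & $\frac{H+\spn{\hhat^\star}}{\varepsilon^2}
 \log^3\frac{SAn}{\delta(1-\widehat\gamma^\star)}$ & \cite{zc25a} & No\\
Plug-in & $\frac{D}{\varepsilon^2}L$ & \cite{zc26a} & No\\
Plug-in & $\big(\frac{H}{\varepsilon^2}+\min\{\frac D\varepsilon,\tmix\}\big)L$
 & Theorem \ref{thm:plugin-params} & No\\
\midrule
Discounted reduction & $\frac{H}{\varepsilon^2}L$ & \cite{zc26a} & Yes\\
Horizon calibration & $\frac{H}{\varepsilon^2}\log^3\frac{SAH}{\delta\varepsilon}$
 & \cite{zc25b} & No\\
SHARP (model-free) & $\frac{H}{\varepsilon^2}L+\Otilde\big(\frac{\kappa^2}{\varepsilon}\big)$
 & \cite{zc26b} & No\\
Anchored plug-in & $\frac{H}{\varepsilon^2}L$ & Corollary \ref{cor:agnostic} & No\\
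\midrule
Discounted reduction & $\Otilde\big(\frac{B+H}{\varepsilon^2}\big)$ & \cite{zc24} & Yes\\
Anchored plug-in & $\frac{B+H}{\varepsilon^2}L$ & Theorem \ref{thm:multichain} & No\\
\bottomrule
\end{tabular}
\caption{\textbf{Sample complexity of finding an $\varepsilon$-optimal average-reward
policy}, up to constants, with $L\asymp\log(SA/\delta)$. The last two rows concern general
MDPs and the others weakly communicating MDPs. The condition number $\kappa$ of
\cite{zc26b} is not bounded in terms of $H$.}
\label{table}
\end{table}

Table \ref{table} lists the closest results. Most work on this problem reduces it to a
discounted MDP whose horizon is chosen using a complexity parameter
\cite{js21,wwy22,wbg24,zc24}. The sharpest such result is in \cite{zc26a}, where the horizon
$\sqrt{nH/L}$ is shown to give error $O(\sqrt{HL/n})$. That paper also proves that
nonadaptive sampling requires $\Omega(SAD\varepsilon^{-2}\log(SA/\delta))$ samples, for even
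$S$, even $A\ge4$ and $D\gtrsim\log_{A/2}(S/2)$. Since $\spn{h^\star}\le D$, the same lower
bound holds with $H$ in place of $D$. This is the sense in which we call $\sqrt{HL/n}$ the
minimax rate.

Without knowledge of $H$, this rate was first reached up to logarithmic factors in
\cite{zc25b}, by solving $O(\log n)$ discounted problems and selecting among them. It is
observed in \cite{zc26a} that the selection step would still cost a $\log\log n$ term under
their sharper analysis. Model-free algorithms that need no prior knowledge appear in
\cite{zc26b,mf26}, with an additional lower-order term or additional logarithms. A bound
containing $\Otilde(SAH/\varepsilon^2+SAD/\varepsilon)$ is proved in \cite{w26} for a
different algorithm, which learns from a single trajectory.

The discounted plug-in approach is analyzed in \cite{amk13,aky20,lwc20,zc25a,zc26a}, and we
use several ideas from this literature and elsewhere. The one-parameter leave-one-out family
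is due to Agarwal, Kakade and Yang \cite{aky20}. Zurek and Chen \cite{zc26a} showed that
monotonicity in its parameter can replace a covering argument. We also rely on
monotonicity, but apply it to $\Vhat^\star-V^\star$ and combine it with the offset
symmetrization of Liang, Rakhlin and Sridharan \cite{lrs15}. Treating the noise on
$\Vhat^\star-V^\star$ as a correction term is familiar from regret analysis \cite{aom17}.
Our telescoping of squared increments is a form of the law of total variance, as used in
\cite{amk13}.

\section{Problem Setup}

An MDP has finite state and action sets $\S,\A$ of sizes $S,A$, an unknown transition kernel
$P$ with rows $P_{sa}$, and a known reward $r:\S\times\A\to[0,1]$. Policies are stationary
and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, whose powers have
Ces\`aro limit $P_\pi^\infty$. For $x\in\R^{\S\times\A}$ we put
$x_\pi(s)=\sum_a\pi(a|s)x(s,a)$. Vector inequalities and products are entrywise, and
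$\spn{v}=\max v-\min v$. The facts recalled in this section can be found in
\cite{puterman}.

\textbf{Discounted reward criterion~~}
For $\gamma\in(0,1)$ the value of $\pi$ is $V^\pi_\gamma=(I-\gamma P_\pi)^{-1}r_\pi$. The
optimal value $V^\star_\gamma=\max_\pi V^\pi_\gamma$ is attained by a deterministic policy.
We omit $\gamma$ when it is fixed.

\textbf{Average-reward criterion~~}
The gain $\rho^\pi=P^\infty_\pi r_\pi$ and the bias $h^\pi$ satisfy
$\rho^\pi+h^\pi=r_\pi+P_\pi h^\pi$ and $P_\pi^\infty h^\pi=0$. A Blackwell-optimal policy is
one that is optimal for all $\gamma$ close to $1$. Its gain and bias are denoted
$\rho^\star$ and $h^\star$. As $\gamma\uparrow1$,
\begin{equation}\label{eq:laurent}
V^\pi_\gamma=\frac{\rho^\pi}{1-\gamma}+h^\pi+o(1),\qquad
V^\star_\gamma=\frac{\rho^\star}{1-\gamma}+h^\star+o(1).
\end{equation}
A policy is \emph{bias-optimal} if $(\rho^\pi,h^\pi)=(\rho^\star,h^\star)$, and
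\emph{$\varepsilon$-optimal} if $\rho^\pi\ge\rho^\star-\varepsilon\one$. In every MDP,
\begin{equation}\label{eq:opteq}
P_{sa}\rho^\star\le\rho^\star(s),\quad\text{and in case of equality}\quad
r(s,a)+P_{sa}h^\star\le\rho^\star(s)+h^\star(s).
\end{equation}
An MDP is \emph{weakly communicating} if, apart from states that are transient under all
policies, every state can be reached from every other. In that case $\rho^\star$ is a
constant vector, and this is the only consequence that we use.

The \emph{diameter} $D$ is the maximum over $s\ne s'$ of the least expected time to reach
$s'$ from $s$. The \emph{uniform mixing time} $\tmix$ is the least $t\ge1$ such that every
deterministic $\pi$ has a stationary distribution $\nu_\pi$ with
$\max_s\Vert P^t_\pi(s,\cdot)-\nu_\pi\Vert_1\le\frac12$. Either may be infinite. The
\emph{transient time} $B$ of \cite{zc24} is the maximum, over deterministic $\pi$ and
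initial states, of the expected time to enter a recurrent class of $P_\pi$. It is always
finite. Given a failure probability $\delta\in(0,1)$, we set
\[
H=\max\{\spn{h^\star},1\},\qquad H_\gamma=\max\{\spn{V^\star_\gamma},1\},\qquad
L=\log\frac{60S^2A}{\delta}.
\]
Hats denote quantities of the empirical MDP $(\Phat,r)$. The symbols $C_1,C_2,\dots$ are
absolute constants, which we have not tried to optimize.

\section{Main Results}

\begin{algorithm}[h]
\caption{Plug-in approach with optional anchoring}\label{alg}
\begin{algorithmic}[1]
\Require Sample size $n$, anchor probability $\eta\in[0,1)$, any state $s_0$
\State For each $(s,a)$, draw $n$ independent samples from $P_{sa}$ and let $\Phat_{sa}$ be
their empirical distribution
\State \Return a bias-optimal policy $\pihat$ of the MDP with kernel
$(1-\eta)\Phat+\eta\one e_{s_0}^\top$ and reward $r$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is the algorithm of \cite{zc25a} without reward perturbation. Each of
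our guarantees holds simultaneously for all policies meeting the stated optimality
condition, so ties may be broken in any way.

\subsection{Standard Plug-in Approach}

We begin with $\eta=0$ and the improvement of \eqref{eq:old}.

\begin{thm}\label{thm:plugin}
Let $P$ be weakly communicating and $\eta=0$. Put $L'=L+\log\log_2(4n)$. With probability at
least $1-\delta$, we have $\infn{\rhohat^\star-\rho^\star}\le C_1\sqrt{HL/n}$, and if
$\rhohat^\star$ is constant (in particular, if $\Phat$ is weakly communicating), then
\[
\rho^\star-\rho^{\pihat}\le
C_1\bigg(\sqrt{\frac{HL}{n}}+\frac{\spn{\hhat^\star-h^\star}\,L'}{n}\bigg)\one.
\]
\end{thm}

The empirical span now multiplies $1/n$ and no longer appears under the square root. The
quantity $\widehat\gamma^\star$ is gone, and the leading term is the minimax rate. The next
theorem has deterministic bounds and puts no condition on $\Phat$.

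\begin{thm}\label{thm:plugin-params}
Let $\eta=0$.
\begin{enumerate}
\item If $D<\infty$, then with probability at least $1-\delta$,
$\ \rho^\star-\rho^{\pihat}\le C_2\big(\sqrt{HL/n}+DL/n\big)\one$.
\item If $n\ge600\,\tmix L$, then with probability at least $1-\delta$,
$\ \rho^\star-\rho^{\pihat}\le C_2\sqrt{HL/n}\,\one$.
\end{enumerate}
\end{thm}

Hence the plug-in policy is $\varepsilon$-optimal once $n$ exceeds a constant times
\begin{equation}\label{eq:complexity}
\Big(\frac{H}{\varepsilon^2}+\min\Big\{\frac D\varepsilon,\tmix\Big\}\Big)L .
\end{equation}
This is smaller than the bound $DL/\varepsilon^2$ of \cite{zc26a} by a factor of order at
least $\min\{D/H,1/\varepsilon\}$. In particular, the unmodified plug-in approach has the
optimal span-based complexity whenever $\varepsilon\le H/D$ or
$\varepsilon\le\sqrt{H/\tmix}$. Since $H\le3\tmix$ \cite{zc25a}, it also attains the
mixing-based complexity $O(SA\tmix L/\varepsilon^2)$ for all $\varepsilon\le1$.

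\subsection{Anchoring-Based Plug-in Approach}

Now let $\eta>0$ and $\gamma=1-\eta$. In the anchored MDP, the gain of a policy $\pi$ is
$\eta\Vhat_\gamma^\pi(s_0)\one$ and its bias is $\Vhat^\pi_\gamma$ plus a constant. The same
relations hold for the optimal gain and bias \cite[Appendix C.1]{zc25a}. The output of
Algorithm \ref{alg} therefore satisfies $\Vhat_\gamma^{\pihat}=\Vhat_\gamma^\star$. The
results of this subsection need only the weaker condition
\begin{equation}\label{eq:solver}
\Vhat^{\pihat}_\gamma\ge\Vhat^\star_\gamma-\tfrac1n\one .
\end{equation}

\begin{thm}\label{thm:anchored}
Let $P$ be weakly communicating and $\eta\in(0,1)$. With probability at least $1-\delta$,
every $\pihat$ satisfying \eqref{eq:solver} has
\[
\rho^\star-\rho^{\pihat}\le
\bigg(\eta H+C_3\Big(1+\frac{L}{\eta n}\Big)\sqrt{\frac{HL}{n}}\bigg)\one .
\]
\end{thm}

Every $\eta$ between $L/n$ and $\sqrt{L/(nH)}$ thus gives the minimax rate. The tuned
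discount of \cite{zc26a} is the upper end of this interval. The lower end does not depend
on $H$.

\begin{cor}\label{cor:agnostic}
Let $P$ be weakly communicating, $n>L$ and $\eta=L/n$. With probability at least
$1-\delta$, every $\pihat$ satisfying \eqref{eq:solver} has
$\rho^\star-\rho^{\pihat}\le C_4\sqrt{HL/n}\,\one$.
\end{cor}

For the choice $\eta=1/n$ made in \cite{zc25a}, Theorem \ref{thm:anchored} gives
$O(\sqrt{HL^3/n})$. So the empirical span can be deleted from \cite[Theorem 3]{zc25a}. In
particular, that algorithm attains the mixing-based rate without reward perturbation, as
conjectured there.

The algorithm of Corollary \ref{cor:agnostic} needs no change in MDPs that are not weakly
communicating.

\begin{thm}\label{thm:multichain}
Let $P$ be arbitrary, $n>L$ and $\eta=L/n$. With probability at least $1-\delta$, every
deterministic $\pihat$ satisfying \eqref{eq:solver} has
$\rho^\star-\rho^{\pihat}\le C_5\sqrt{(B+H)L/n}\,\one$.
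\end{thm}

The complexity $\Otilde(SA(B+H)/\varepsilon^2)$ was obtained in \cite{zc24} with a discount
factor depending on $B+H$, and was shown there to be optimal up to logarithmic factors.

\subsection{Plug-in Approach for Discounted MDPs}

Theorems \ref{thm:plugin-params} and \ref{thm:anchored} follow from a discounted bound that
holds at every horizon.

\begin{thm}\label{thm:dmdp}
Let $P$ be arbitrary, $\gamma\in(0,1)$ and $\sigma=\sqrt{H_\gamma L/n}$. With probability at
least $1-\delta$, every $\pihat$ satisfying \eqref{eq:solver} has
\[
\infn{V^\star-V^{\pihat}}\le\frac{C_6}{1-\gamma}
\bigg(\sigma+\frac Ln\min\Big\{\frac{\sigma}{1-\gamma},\,D\Big\}\bigg).
\]
If $n\ge600\,\tmix L$, the same statement holds without the term containing the minimum.
\end{thm}

Thus the error is $O(\sigma/(1-\gamma))$ whenever $n\ge L/(1-\gamma)$. To reach this rate up
to logarithms, \cite{zc24,zc25a} require $n$ of order $1/((1-\gamma)^2H)$. The weaker
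requirement is what lets us use a horizon as long as $n/L$.

\subsection{Hard Instance for Plug-in Approach}

The following theorem shows that the additional terms above are necessary. The construction
extends the two-state example of \cite[Theorem 14]{zc25a}, in which a rare transition goes
unobserved.

\begin{thm}\label{thm:lower}
Let $m\ge14$, $H\ge2$, $n\ge32Hm$ and $\eta\in[0,1)$. Let $d$ satisfy $H\le d\le n/m$ and
$\eta d\le\frac19\sqrt{Hm/n}$. There is an MDP with $S=3$, $A=2$, $\spn{h^\star}=H$,
$D\le4d$ and $\tmix\le13n/m$ such that, with probability at least $e^{-26m}$, every possible
output of Algorithm \ref{alg} has
\[
\rho^\star-\rho^{\pihat}\ge\frac{dm}{6n}\one .
\]
\end{thm}

Take $\delta$ small and $m=\frac1{27}\log\frac1\delta$, so that $m\asymp L$ and
$e^{-26m}>\delta$. For $\eta=0$, fix bounds $D_0\ge4H$ and $\tau_0$ on the diameter and
mixing time, fix $\varepsilon<\frac16$, and choose $d=\min\{D_0/4,n/m\}$. Whenever
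\[
32Hm\le n<m\min\Big\{\frac{D_0}{24\varepsilon},\frac{\tau_0}{13}\Big\},
\]
the instance obeys both bounds, and the plug-in policy fails to be $\varepsilon$-optimal
with probability greater than $\delta$. This matches the second term of
\eqref{eq:complexity}.

For $0<\eta\le m/(2n)$, the largest admissible $d$ gives error at least
$\frac1{54}\min\{1,\frac{m}{\eta n}\sqrt{Hm/n}\}$, which matches Theorem
\ref{thm:anchored}. So $L/n$ is, in order, the smallest anchor probability that achieves the
minimax rate, and the factor $L^3$ at $\eta=1/n$ is not an artifact. Since $S$ and $A$ are
fixed in the example, it certifies the factor $L$ only through its dependence on $\delta$.

\section{Proof Techniques}

We sketch the argument for $\eta=0$, writing $\beta=L/n$ and using $\lesssim$ to hide
constants. Let $\mu$ be a stationary distribution of $\pi=\pihat$ in the \emph{true} MDP.
The empirical Bellman equation gives
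\[
\rhohat^\star-\mu^\top r_\pi=\mu^\top(\Phat_\pi-P_\pi)\hhat^\star .
\]
Bounding the right side by Bernstein's inequality leads to
$(\spn{\hhat^\star}\beta)^{1/2}$, as in \eqref{eq:old}. We instead write
$\hhat^\star=h^\star+g$. The vector $h^\star$ is fixed, and its noise
$\xi=(\Phat-P)h^\star$ averages to $O(\sqrt{H\beta})$ along every policy, under either
kernel. This also gives $|\rhohat^\star-\rho^\star|\lesssim\sqrt{H\beta}$.

The vector $g$ may have a large span $G$. The key point is that its increments are
nevertheless small on average. Let $\Gamma(s)=\sum_xP_\pi(s,x)(g(x)-g(s))^2$, and suppose
that
\begin{equation}\label{eq:sketch}
(\Phat_\pi-P_\pi)g\le\frac{\Gamma}{4G}+O(G\beta)\one .
\end{equation}
Subtracting the two Bellman equations, and letting $c\ge0$ be the vector of true optimality
gaps of $\pi$, we get
\[
g-P_\pi g+c\le y:=|\rhohat^\star-\rho^\star|+|\xi|_\pi+\frac{\Gamma}{4G}+O(G\beta)\one .
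\]
The rewards have cancelled. Stationarity of $\mu$ gives
$\mu^\top\Gamma=2\mu^\top[(g-\min g)(g-P_\pi g)]\le2G\mu^\top y$. The $\Gamma$ term therefore
accounts for at most half of $\mu^\top y$, and so the suboptimality satisfies
\[
\mu^\top c\le\mu^\top y\lesssim\sqrt{H\beta}+G\beta .
\]

Inequality \eqref{eq:sketch} needs care because $g$ depends on the data. Once the samples
from all states other than $s$ are fixed, the possible values of $g-g(s)\one$ form a
\emph{chain}, that is, a set totally ordered by the entrywise order. A Gaussian process
indexed by a chain of nonnegative vectors is dominated by Brownian motion. As a result, a
whole chain costs only a constant factor more than a single function.

It remains to bound $G$. With anchoring, $G\lesssim\sqrt{H\beta}/\eta$ always holds, which
explains the choice $\eta=\beta$. With finite diameter, $G\lesssim D$ for $n\gtrsim DL$.
Under uniform mixing we show $G\lesssim\tmix\sqrt{H\beta}$ for $n\gtrsim\tmix L$. Otherwise
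the policy that follows $\pihat$ where $g$ is large, and a true optimal policy elsewhere,
would fail to mix. The formal proofs work with discounted values, with bounds uniform in
$\gamma$, and then let $\gamma\uparrow1$.

\section{Conclusion}

The leading error term of the plug-in approach depends only on the true optimal bias span.
The remaining terms, whose order we determined, are removed by anchoring with probability
$L/n$. Our guarantees are for a given sample size and do not provide a stopping rule. We do
not know whether the $\log\log n$ in the second term of Theorem \ref{thm:plugin} is needed,
or whether adaptive sampling can reduce $\log(SA/\delta)$ to $\log(1/\delta)$.

\appendix

\section{Additional Notation and Guide to Appendices}

\subsection{Additional Notation}

Throughout, $\beta=L/n$. When a discount factor $\gamma$ is fixed we write
\[
\eta=1-\gamma,\qquad\sigma=\sqrt{H_\gamma\beta},\qquad g=\Vhat^\star-V^\star,\qquad
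\xi=(\Phat-P)V^\star .
\]
Scalars added to vectors stand for multiples of $\one$. For a kernel $Q$ and $v\in\R^\S$,
the mean squared increment of $v$ is
\[
\Gamma_Q[v](s,a)=\sum_xQ_{sa}(x)\,(v(x)-v(s))^2 .
\]
We use the same notation for a stochastic matrix. Since $\Gamma_Q$ is linear in $Q$, we have
$\Gamma_{Q_\pi}[v]=(\Gamma_Q[v])_\pi$ for every policy. The map $\clip_K$ projects each
entry onto $[-K,K]$. By the choice of $L$, we have $20S^2Ae^{-L}=\delta/3$.

A bounded sequence satisfies
$\sum_t\gamma^ta_t=\eta\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}a_t$. Hence
\begin{equation}\label{eq:abel}
\sum_{t<T}a_t\le cT+c'\ \text{ for all }T\ge1\quad\Longrightarrow\quad
\sum_{t\ge0}\gamma^ta_t\le\frac c\eta+c'.
\end{equation}
Applying this to the negative of $\sum_{t<T}P_\pi^tr_\pi=T\rho^\pi+h^\pi-P_\pi^Th^\pi$ shows
that, in any MDP,
\begin{equation}\label{eq:vlower}
V^\pi\ge\rho^\pi/\eta-\spn{h^\pi}.
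\end{equation}

\subsection{Guide to Appendices}

Appendix \ref{app:dmdp} develops the concentration and error bounds and proves Theorem
\ref{thm:dmdp}. Appendix \ref{app:amdp} derives the average-reward upper bounds. Appendix
\ref{app:lower} proves Theorem \ref{thm:lower}.

\section{Proof of the Discounted Theorem}\label{app:dmdp}

\subsection{Bernstein-like inequalities}

We use Slepian's inequality in the following form \cite[Section 3.3]{lt91}. If $X,Y$ are
centered Gaussian vectors with $\E X_i^2=\E Y_i^2$ and $\E X_iX_j\ge\E Y_iY_j$ for all
$i,j$, then $\P(\exists i:X_i>u_i)\le\P(\exists i:Y_i>u_i)$ for all real $u_i$.

\begin{lem}\label{lem:chain}
Let $\phat$ be the empirical distribution of $n$ independent samples from a distribution $p$
on $\S$. Fix a chain $\mathcal F\subseteq\R^\S$ and $\lambda,t>0$, with
$\lambda\infn f\le1$ for all $f\in\mathcal F$. With probability at least $1-20e^{-t}$,
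\[
|(\phat-p)f|\le\lambda\min\{pf^2,\phat f^2\}+\frac{18t}{\lambda n}
\qquad\text{for all }f\in\mathcal F .
\]
\end{lem}

\begin{proof}
Put $\kappa=2/9$. All suprema below are of continuous functions on subsets of a
finite-dimensional space, so they are increasing limits of maxima over fixed finite subsets.

\emph{Step 1: Rademacher sums.} Let $\mathcal V\subseteq\R_+^n$ be a chain, let $\epsilon$ be
a vector of independent uniform signs, and let
$Y=\sup_{v\in\mathcal V}\{\langle\epsilon,v\rangle-\kappa\Vert v\Vert_2^2\}$. We claim that
$\E e^{\kappa Y}\le5$.

Realize $\epsilon$ as the signs of a standard Gaussian vector $z$. Then
$\E[z\mid\epsilon]=c\epsilon$, where $c=\E|z_1|$ satisfies $c^2>5/8$. By Jensen's inequality,
$\E e^{\kappa Y}\le\E e^{\kappa Y'}$ for
$Y'=\sup_v\{\langle z,v\rangle/c-\kappa\Vert v\Vert_2^2\}$. Let $W$ be a standard Brownian
motion. If $0\le v\le v'$, then
\[
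\E\langle z,v\rangle\langle z,v'\rangle=\langle v,v'\rangle\ge\Vert v\Vert_2^2
=\E\,W(\Vert v\Vert_2^2)W(\Vert v'\Vert_2^2),
\]
with equality when $v=v'$. Slepian's inequality gives, for $x\ge0$,
\[
\P(Y'>x)\le\P\Big(\sup_{u\ge0}\{W(u)/c-\kappa u\}>x\Big)=e^{-2c^2\kappa x}
\le e^{-5\kappa x/4}.
\]
Integrating this tail bound proves the claim.

\emph{Step 2: symmetrization.} For a bounded chain $\Phi\subseteq\R^\S$, let
$Z=n\sup_{\phi\in\Phi}\{(\phat-p)\phi-\kappa(\phat+p)\phi^2\}$. Let $X_i$ be the samples and
$X_i'$ independent copies. By Jensen's inequality and the exchangeability of each pair
$(X_i,X'_i)$, we have $\E e^{\kappa Z/4}\le\E e^{\kappa Z'/4}$, where
\[
Z'=\sup_{\phi\in\Phi}\sum_{i=1}^n
\Big(\epsilon_i\phi(X_i)-\kappa\phi(X_i)^2-\epsilon_i\phi(X_i')-\kappa\phi(X_i')^2\Big).
\]
Write $\phi=\phi_+-\phi_-$, so that $\phi^2=\phi_+^2+\phi_-^2$. The positive parts form a
chain, and so do the negative parts. Hence $Z'\le Y_1+\dots+Y_4$, where each $Y_j$ has,
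conditionally on $X$ and $X'$, the form treated in Step 1. H\"older's inequality gives
$\E e^{\kappa Z/4}\le5$. Since $\kappa/4=1/18$, we get $\P(Z>18t)\le5e^{-t}$.

\emph{Step 3: conclusion.} For $f\in\mathcal F$ let $F=\lambda f$ and $\phi=F\pm F^2/2$. The
maps $y\mapsto y\pm y^2/2$ are nondecreasing on $[-1,1]$, so for each sign these $\phi$ form
a chain. Also $|\phi|\le\frac32|F|$, so $\kappa\phi^2\le F^2/2$. Taking $q=p$ for the plus
sign and $q=\phat$ for the minus sign,
\[
(\phat-p)F-qF^2=(\phat-p)\phi-\tfrac12(\phat+p)F^2\le Z/n .
\]
Apply Step 2 for both signs, to both $\mathcal F$ and $-\mathcal F$, and divide by
$\lambda$.
\end{proof}

A single function is a chain. So for fixed $v\in\R^\S$ and $\lambda>0$ with
$\lambda\spn v\le1$, we may apply the lemma to $v-v(s)$ in each row. With probability at
least $1-\delta/3$, this gives
\begin{equation}\label{eq:fixed}
|(\Phat-P)v|\le\lambda\min\{\Gamma_P[v],\Gamma_{\Phat}[v]\}+18\beta/\lambda .
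\end{equation}
The next lemma gives a bound of the same type for the data-dependent vector $g$.

\begin{lem}\label{lem:loo}
Fix $\gamma\in(0,1)$ and $K,t>0$, and let $f_s=\clip_K(g-g(s))$. The event
\[
\Ev(K,t)=\Big\{|(\Phat_{sa}-P_{sa})f_s|\le\frac{P_{sa}f_s^2}{4K}+\frac{72Kt}{n}
\ \text{ for all }s,a\Big\}
\]
has probability at least $1-20SAe^{-t}$.
\end{lem}

\begin{proof}
Fix $s$. For $u\in\R$ define an operator by $(\mathcal T_uV)(s)=u$ and
$(\mathcal T_uV)(x)=\max_a\{r(x,a)+\gamma\Phat_{xa}V\}$ for $x\ne s$. It is a monotone
contraction, and its fixed point $V_u$ does not depend on the samples drawn at $s$. For
$c\ge0$ we have $\mathcal T_{u+c}(V_u+c)\le V_u+c$, and hence $V_{u+c}\le V_u+c$. Thus
$V_u-u$ is nonincreasing in $u$, and
\[
\mathcal F_s=\big\{\clip_K\big(V_u-u-V^\star+V^\star(s)\big):u\in\R\big\}
\]
is a chain. For $u=\Vhat^\star(s)$ we have $V_u=\Vhat^\star$, so $f_s\in\mathcal F_s$.
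Condition on the samples drawn at states other than $s$, and apply Lemma \ref{lem:chain} to
the row $(s,a)$ with $\lambda=1/(4K)$. A union bound over $(s,a)$ finishes the proof.
\end{proof}

\subsection{Error of the optimal value}

Let $\pi^\star_\gamma$ and $\pihat^\star_\gamma$ be deterministic optimal policies of the
true and empirical discounted MDPs. Subtracting the two Bellman equations gives
\begin{equation}\label{eq:gres}
\begin{aligned}
g(s)&\le\gamma\Phat_{sa}g+|\xi(s,a)|&&\text{for }a=\pihat^\star_\gamma(s),\\
g(s)&\ge\gamma\Phat_{sa}g-|\xi(s,a)|&&\text{for }a=\pi^\star_\gamma(s).
\end{aligned}
\end{equation}
Consequently, with the maximum taken over deterministic policies,
\begin{equation}\label{eq:gsup}
\infn g\le\max_\pi\infn{(I-\gamma\Phat_\pi)^{-1}|\xi|_\pi}.
\end{equation}
We also record two facts about the increments of $V^\star$. For any kernel $Q$, any constant
$c$ and $k=c-V^\star$,
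\begin{equation}\label{eq:increments}
\Gamma_Q[V^\star](s,a)=Q_{sa}k^2-k(s)^2+2k(s)\big(Q_{sa}V^\star-V^\star(s)\big),
\qquad P_{sa}V^\star-V^\star(s)\le1 .
\end{equation}
The identity follows by expanding the square. The inequality holds because
$\gamma P_{sa}V^\star\le V^\star(s)$ and $\eta V^\star\le1$.

\begin{lem}\label{lem:value}
Suppose $\sigma\le1/12$. There is an event $\Ev_0$ of probability at least $1-\delta/3$ on
which, for $Q\in\{P,\Phat\}$, all policies $\pi$ and all $T\ge1$,
\[
\sum_{t<T}Q_\pi^t|\xi|_\pi\le24\sigma T+6\sigma H_\gamma,\qquad
(I-\gamma Q_\pi)^{-1}|\xi|_\pi\le\frac{30\sigma}\eta,\qquad
\infn g\le\frac{30\sigma}\eta .
\]
\end{lem}

\begin{proof}
Let $\Ev_0$ be the event \eqref{eq:fixed} for $v=V^\star$ and $\lambda=3\sigma/H_\gamma$, so
that $18\beta/\lambda=6\sigma$. Take $k=\max V^\star-V^\star\in[0,H_\gamma]$ in
\eqref{eq:increments}. For both kernels $Q_{sa}V^\star-V^\star(s)\le1+|\xi(s,a)|$, and so
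\[
|\xi(s,a)|\le\lambda\big(Q_{sa}k^2-k(s)^2\big)+6\sigma\big(1+|\xi(s,a)|\big)+6\sigma .
\]
Since $6\sigma\le\frac12$, this gives
$|\xi(s,a)|\le2\lambda(Q_{sa}k^2-k(s)^2)+24\sigma$. The first claim follows by telescoping,
as $2\lambda H_\gamma^2=6\sigma H_\gamma$. The second follows from \eqref{eq:abel} and
$H_\gamma\le1/\eta$. The third follows from \eqref{eq:gsup}.
\end{proof}

\subsection{Error of the policy}

The following deterministic lemma absorbs the squared increments.

\begin{lem}\label{lem:absorb}
Let $Q$ be a stochastic matrix, $R=(I-\gamma Q)^{-1}$ and $G>0$. Let $v,c,z\in\R^\S$ satisfy
$\spn v\le G$, $c\ge0$, $z\ge0$ and
\[
(I-\gamma Q)v+c\le z+\frac{\gamma}{4G}\Gamma_Q[v].
\]
Then $Rc\le2Rz+2\infn v$.
\end{lem}

\begin{proof}
Let $y\ge0$ be the right side of the hypothesis, and let $w=v-\min v\in[0,G]$. Then
$(I-\gamma Q)w\le y+\eta\infn v$. Expanding the square,
\[
\gamma\Gamma_Q[v]=-(I-\gamma Q)w^2+2w\cdot(I-\gamma Q)w-\eta w^2
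\le-(I-\gamma Q)w^2+2G\big(y+\eta\infn v\big).
\]
The matrix $R$ is nonnegative and $R\one=\one/\eta$, so
$\gamma R\Gamma_Q[v]\le2G(Ry+\infn v)$. Hence $Ry\le Rz+\frac12(Ry+\infn v)$, that is,
$Ry\le2Rz+\infn v$. Finally, the hypothesis gives $Rc\le Ry-v$.
\end{proof}

\begin{lem}\label{lem:policy}
Suppose that $\Ev(G,t)$ holds and $\spn g\le G$. Then every $\pi$ satisfying
\eqref{eq:solver} has
\begin{equation}\label{eq:policy1}
V^\star-V^\pi\le2(I-\gamma P_\pi)^{-1}|\xi|_\pi+2\infn g+\frac{144Gt+2}{\eta n}.
\end{equation}
If in addition $\sigma\le1/12$ and $\Ev_0$ holds, then
\begin{equation}\label{eq:policy2}
\eta\infn{V^\star-V^\pi}\le122\sigma+144Gt/n .
\end{equation}
\end{lem}

\begin{proof}
Let $c=V^\star-r_\pi-\gamma P_\pi V^\star\ge0$, so that
$(I-\gamma P_\pi)^{-1}c=V^\star-V^\pi$. By \eqref{eq:solver},
$r_\pi+\gamma\Phat_\pi\Vhat^\star\ge\Vhat^\pi\ge\Vhat^\star-\frac1n$. The clipping in
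$\Ev(G,t)$ has no effect because $\spn g\le G$. Therefore
\begin{align*}
(I-\gamma P_\pi)g+c&=\Vhat^\star-r_\pi-\gamma P_\pi\Vhat^\star
\le\frac1n+\gamma\xi_\pi+\gamma(\Phat_\pi-P_\pi)g\\
&\le|\xi|_\pi+\frac{72Gt+1}{n}+\frac{\gamma}{4G}\Gamma_{P_\pi}[g].
\end{align*}
Lemma \ref{lem:absorb} now gives \eqref{eq:policy1}. Lemma \ref{lem:value} and
$1/n\le\sigma$ then give \eqref{eq:policy2}.
\end{proof}

\subsection{Span of the value error}

Both lemmas in this subsection use the function $\varphi_K(y)=y-y^2/(4K)$. It increases on
$[0,2K]$, has $\varphi_K(K)=3K/4$, and has derivative in $[\frac12,1]$ on $[0,K]$. For
$y\in[0,K]$, a distribution $q$, a function $f$ and a real number $c$,
\begin{equation}\label{eq:concave}
qf\le c+\frac{qf^2}{4K}\quad\Longrightarrow\quad
q\,\varphi_K(y+f)-\varphi_K(y)=\varphi_K'(y)\,qf-\frac{qf^2}{4K}\le\varphi_K'(y)\,c .
\end{equation}
The first lemma is a version of the empirical diameter bound \cite[Lemma 4]{zc25a} with a
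single logarithm.

\begin{lem}\label{lem:diam}
If $n\ge144DL$, then with probability at least $1-\delta/3$, the diameter of $\Phat$ is at
most $3D$ and $\spn g\le4D$.
\end{lem}

\begin{proof}
Fix a target state $x$, and let $u(s)\in[0,D]$ be the least expected time to reach $x$ from
$s$ under $P$. For each $s\ne x$ choose an action $a$ with $P_{sa}u=u(s)-1$. Apply Lemma
\ref{lem:chain} to this row and the single function $f=u-u(s)$, with $\lambda=1/(4D)$ and
$t=L$. With probability at least $1-\delta/3$, for all pairs $(x,s)$,
\[
\Phat_{sa}f\le-1+72D\beta+\frac{\Phat_{sa}f^2}{4D}\le-\frac12+\frac{\Phat_{sa}f^2}{4D}.
\]
By \eqref{eq:concave}, $\Phat_{sa}\varphi_D(u)\le\varphi_D(u(s))-\frac14$. Since
$0\le\varphi_D(u)\le3D/4$, the chosen actions reach $x$ under $\Phat$ in expected time at
most $3D$.

In any MDP, if some policy reaches $x$ from $s$ at a random time $T$, then
\[
V^\star(s)\ge\E[\gamma^T]V^\star(x)\ge(1-\eta\E T)V^\star(x)\ge V^\star(x)-\E T .
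\]
Thus $\spn{V^\star}\le D$ and $\spn{\Vhat^\star}\le3D$.
\end{proof}

\begin{lem}\label{lem:mix}
Write $\tau=\tmix$. Suppose $\sigma\le1/12$ and $n\ge600\tau L$, and let
$K=1000\sigma(\tau+H_\gamma)$. On $\Ev_0\cap\Ev(K,L)$ we have $\spn g<2K$.
\end{lem}

\begin{proof}
Suppose that $\spn g\ge2K$. Let $k_1=\max g-g$, $k_2=g-\min g$ and
$U_j=\{s:k_j(s)<K\}$. The sets $U_1,U_2$ are disjoint because $k_1+k_2\ge2K$. Let $\pi$ be
the deterministic policy equal to $\pihat^\star_\gamma$ on $U_1$ and to $\pi^\star_\gamma$
elsewhere. We show that $\nu_\pi(U_j)>\frac12$ for $j=1,2$, which is impossible.

Fix $j$ and $s\in U_j$, and let $a=\pi(s)$. By \eqref{eq:gres} and
$\eta\infn g\le30\sigma$,
\[
\Phat_{sa}k_j-k_j(s)\le30\sigma+|\xi(s,a)| .
\]
Let $f=\clip_K(k_j-k_j(s))$, which is $-f_s$ or $f_s$ in the notation of Lemma
\ref{lem:loo}. Since $k_j\ge0$ and $k_j(s)<K$, we have
$f=\min\{k_j-k_j(s),K\}\le k_j-k_j(s)$. On $\Ev(K,L)$ it follows that
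\[
P_{sa}f\le30\sigma+|\xi(s,a)|+72K\beta+\frac{P_{sa}f^2}{4K}.
\]
Define $\Psi=\varphi_K(\min\{k_j,K\})\in[0,3K/4]$. Because
$\min\{k_j,K\}\le k_j(s)+f\le2K$, we have $\Psi\le\varphi_K(k_j(s)+f)$. So
\eqref{eq:concave} gives
\[
(P_\pi\Psi)(s)-\Psi(s)\le30\sigma+|\xi|_\pi(s)+72K\beta .
\]
This also holds for $s\notin U_j$, where $\Psi(s)=3K/4$ is maximal.

Now run the chain $P_\pi$ for $\tau$ steps from a state where $k_j=0$, and call the final
state $X$. Summing the last display and using Lemma \ref{lem:value},
\[
\tfrac34K\,\P(X\notin U_j)\le\E\Psi(X)\le54\sigma\tau+6\sigma H_\gamma+72K\beta\tau
\le(0.054+0.12)K<\tfrac3{16}K .
\]
Here the probability refers to the chain only, with the data fixed. Thus
$\P(X\in U_j)>\frac34$. The law of $X$ is within $\frac14$ of $\nu_\pi$ in total variation,
so $\nu_\pi(U_j)>\frac12$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:dmdp}}

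\begin{proof}[Proof of Theorem \ref{thm:dmdp}]
Since $\eta\infn{V^\star-V^{\pihat}}\le1$, we may assume $\sigma\le1/12$. We apply
\eqref{eq:policy2} with $t=L$ and one of three deterministic values of $G$.
\begin{enumerate}
\item If $\sigma/\eta\le D$, take $G=60\sigma/\eta$. Lemma \ref{lem:value} gives
$\spn g\le G$.
\item If $D<\sigma/\eta$, we may assume $D\beta\le1/144$, as the claim is otherwise trivial.
Take $G=4D$ and use Lemma \ref{lem:diam}.
\item For the last assertion, take $G=2000\sigma(\tmix+H_\gamma)$ and use Lemma
\ref{lem:mix}. Since $H_\gamma\beta=\sigma^2$, we have
$G\beta\le2000\sigma(\frac1{600}+\frac1{144})\le18\sigma$.
\end{enumerate}
Each case uses $\Ev_0$, $\Ev(G,L)$ and at most one further event. Each of these fails with
probability at most $\delta/3$.
\end{proof}

\section{Proofs of the Average-Reward Theorems}\label{app:amdp}

\subsection{Proofs of Theorem \ref{thm:anchored} and Corollary \ref{cor:agnostic}}

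If $\rho^\star$ is constant, then \eqref{eq:opteq} gives
$r_\pi\le\rho^\star+h^\star-P_\pi h^\star$ for every $\pi$. Together with \eqref{eq:abel}
and \eqref{eq:vlower}, this yields the standard bounds
\begin{equation}\label{eq:wc}
\infn{V^\star_\gamma-\rho^\star/(1-\gamma)}\le H,\qquad H_\gamma\le2H .
\end{equation}
Since $\rho^{\pihat}=\eta P^\infty_{\pihat}V^{\pihat}$, it follows that
$\rho^\star-\rho^{\pihat}\le\eta H+\eta\infn{V^\star-V^{\pihat}}$. Theorem \ref{thm:dmdp}
with $\sigma\le\sqrt{2H\beta}$ now proves Theorem \ref{thm:anchored}. For Corollary
\ref{cor:agnostic}, set $\eta=\beta$. If $H\beta\le1$ then $\eta H\le\sqrt{H\beta}$, and
otherwise the claim is trivial.\qed

\subsection{Proofs of Theorems \ref{thm:plugin} and \ref{thm:plugin-params}}

Fix a sequence $\gamma_i\uparrow1$. If events $E_i$ each have probability at least
$1-\delta$, then with probability at least $1-\delta$ infinitely many of them occur, because
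$\P(\limsup E_i)\ge\limsup\P(E_i)$. By \eqref{eq:laurent} applied to $\Phat$, any
bias-optimal policy $\pihat$ of $(\Phat,r)$ satisfies \eqref{eq:solver} for all large $i$. By
\eqref{eq:laurent} applied to $P$,
\[
(1-\gamma_i)\big(V^\star_{\gamma_i}-V^{\pihat}_{\gamma_i}\big)\longrightarrow
\rho^\star-\rho^{\pihat}.
\]

\begin{proof}[Proof of Theorem \ref{thm:plugin-params}]
Under either hypothesis $P$ is weakly communicating. Let $E_i$ be the event of the
corresponding assertion of Theorem \ref{thm:dmdp} at $\gamma_i$. Bound $\sigma$ by
$\sqrt{2H\beta}$ using \eqref{eq:wc}, and pass to the limit along the indices for which
$E_i$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
We may assume $\sqrt{2H\beta}\le1/12$, so that $\sigma\le1/12$ for every $\gamma$. Let $E_i$
be the intersection, at discount $\gamma_i$, of $\Ev_0$ and the events $\Ev(2^j,L')$ for
integers $1\le j\le\log_2(4n)$. By the choice of $L'$, $\P(E_i)\ge1-\delta$. Suppose that
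infinitely many $E_i$ occur, and take limits along them. Lemma \ref{lem:value} gives
$\infn{\rhohat^\star-\rho^\star}\le30\sqrt{2H\beta}$.

Now let $\rhohat^\star$ be constant, and put $X=\spn{\hhat^\star-h^\star}$. If $X\ge n$, the
second claim is trivial. Otherwise let $j\ge1$ be the least integer with $X<2^j$. Then
$j\le\log_2(4n)$ and $2^j\le2X+2$. Both optimal gains are constant, so \eqref{eq:laurent}
gives $\spn{\Vhat^\star_{\gamma_i}-V^\star_{\gamma_i}}\to X$. Hence \eqref{eq:policy2} applies
with $G=2^j$ and $t=L'$ for all large $i$ such that $E_i$ occurs. In the limit,
\[
\rho^\star-\rho^{\pihat}\le122\sqrt{2H\beta}+288(X+1)L'/n .
\]
Finally, $L'/n\le\beta+n^{-1/2}\le2\sqrt{H\beta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multichain}}

Let $M=B+H$. The first lemma is essentially the multichain reduction of \cite{zc24}, which
we reprove in the form that we need.

\begin{lem}\label{lem:reduction}
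Let $\pi$ be deterministic. On each recurrent class of $P_\pi$, the span of $V^\star$ is at
most $2M$. Moreover, $\rho^\star-\rho^\pi\le2\eta\infn{V^\star-V^\pi}+3\eta M$.
\end{lem}

\begin{proof}
By \eqref{eq:opteq}, $P_\pi\rho^\star\le\rho^\star$. Hence $\rho^\star$ is constant on each
recurrent class of $P_\pi$, and on these classes
$r_\pi\le\rho^\star+h^\star-P_\pi h^\star$. By \eqref{eq:abel},
$V^\pi\le\rho^\star/\eta+H$ on recurrent states. The expected reward collected before
reaching them is at most $B$, and the expected value of $\rho^\star$ on arrival is
$P_\pi^\infty\rho^\star$. So
\begin{equation}\label{eq:vupper}
V^\pi\le P_\pi^\infty\rho^\star/\eta+M\le\rho^\star/\eta+M .
\end{equation}
Applying this to $\pi^\star_\gamma$ and using \eqref{eq:vlower} gives
$\rho^\star/\eta-H\le V^\star\le\rho^\star/\eta+M$. This proves the first claim.

Next let $\zeta=\eta\infn{V^\star-V^\pi}+\eta H$, so that
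$\rho^\star\le\eta V^\pi+\zeta$. Multiplying by $P_\pi^\infty$ gives
$P^\infty_\pi\rho^\star\le\rho^\pi+\zeta$. With \eqref{eq:vupper} we conclude that
$\rho^\star\le P_\pi^\infty\rho^\star+\eta M+\zeta\le\rho^\pi+\eta M+2\zeta$.
\end{proof}

Let $\omega(s,a)$ be the span of $V^\star$ on the support of $P_{sa}$, and define the
deterministic vector
\[
b=\sqrt{2\beta\,\Gamma_P[V^\star]}+\beta\omega .
\]
Bernstein's inequality \cite[Theorem 3]{mp09} says that the mean of $n$ independent copies of
a variable with variance $v$ and range of length $\omega$ is within
$\sqrt{2vL/n}+\omega L/(3n)$ of its expectation, with probability at least $1-2e^{-L}$. The
variance of $V^\star$ under $P_{sa}$ is at most $\Gamma_P[V^\star](s,a)$. Hence
$|\xi|\le b$ with probability at least $1-\delta/3$.

\begin{lem}\label{lem:b}
If $M\beta\le1$, then $(I-\gamma P_\pi)^{-1}b_\pi\le9\sqrt{M\beta}/\eta$ for every
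deterministic $\pi$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be a set of states closed under $P_\pi$, and let $w\le1/\eta$ be the span of
$V^\star$ on $\mathcal C$. Use \eqref{eq:increments} with $Q=P$ and
$c=\max_{\mathcal C}V^\star$, telescope, and apply \eqref{eq:abel}. This gives
\begin{equation}\label{eq:totalvar}
(I-\gamma P_\pi)^{-1}\Gamma_{P_\pi}[V^\star]\le2w/\eta+w^2\le3w/\eta
\qquad\text{on }\mathcal C .
\end{equation}
Let $(X_t)$ be the chain $P_\pi$ from any initial state, and let $T$ be the time at which it
enters a recurrent class. By Cauchy--Schwarz, $\E T\le B$ and \eqref{eq:totalvar} with
$\mathcal C=\S$,
\[
\E\sum_{t<T}\gamma^tb_\pi(X_t)\le\sqrt{2\beta\cdot B\cdot3/\eta^2}+\beta B/\eta
=\big(\sqrt{6B\beta}+B\beta\big)/\eta .
\]
On a recurrent class $w\le2M$, by Lemma \ref{lem:reduction}. The strong Markov property and
the same argument give
\[
\E\sum_{t\ge T}\gamma^tb_\pi(X_t)\le\sqrt{2\beta\cdot\eta^{-1}\cdot6M/\eta}+2M\beta/\eta
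=\big(\sqrt{12M\beta}+2M\beta\big)/\eta .
\]
Add the two bounds, and use $M\beta\le\sqrt{M\beta}$ and $\sqrt6+\sqrt{12}+3<9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multichain}]
Here $\eta=\beta$, and we may assume $M\beta\le1$. Put $W=9\sqrt{M\beta}/\eta$. Let $U$ be the
optimal discounted value for the kernel $P$ and reward $b$. Then $U$ is deterministic,
$0\le U\le W$ by Lemma \ref{lem:b}, and $b_\pi+\gamma P_\pi U\le U$ for all $\pi$. We work on
the intersection of three events: $|\xi|\le b$; inequality \eqref{eq:fixed} for $v=U$ and
$\lambda=1/(4W)$; and $\Ev(G,L)$ for $G=292W$. This intersection has probability at least
$1-\delta$.

For every policy $\pi$,
\[
(I-\gamma\Phat_\pi)(-U)+b_\pi\le\gamma(\Phat_\pi-P_\pi)U
\le72W\beta+\frac\gamma{4W}\Gamma_{\Phat_\pi}[-U].
\]
Lemma \ref{lem:absorb} gives $(I-\gamma\Phat_\pi)^{-1}b_\pi\le144W\beta/\eta+2W=146W$. By
\eqref{eq:gsup}, $\infn g\le146W$, and so $\spn g\le G$. Now \eqref{eq:policy1} and Lemma
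\ref{lem:b} give
\[
\eta\infn{V^\star-V^{\pihat}}\le(2+292+144\cdot292)\,\eta W+2/n=O\big(\sqrt{M\beta}\big).
\]
Lemma \ref{lem:reduction} completes the proof, since $\eta M=M\beta\le\sqrt{M\beta}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set $\alpha=m/n$, $p=1/(2H)\le\frac14$ and $\theta=\sqrt{\alpha/p}=\sqrt{2Hm/n}\le\frac14$.
Note that $\alpha\le p$, $\alpha d\le1$ and $d\ge2$. The MDP has states $0,1,2$ and the
following transitions. In each row, the remaining probability is that of staying in place.
\begin{center}
\begin{tabular}{cccl}
\toprule
State & Action & Reward & Transitions\\
\midrule
0 & 1 & $1/2$ & none\\
0 & 2 & $0$ & to $1$ with probability $1/d$\\
1 & 1 & $0$ & to $2$ with probability $p$, to $0$ with probability $\alpha$\\
1 & 2 & $0$ & to $0$ with probability $1/2$\\
2 & 1 or 2 & $1$ & to $1$ with probability $p$\\
\bottomrule
\end{tabular}
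\end{center}

\paragraph{Properties of $P$.}
The policy that always takes action 1 has gain $\frac12\one$ and bias $h=(0,0,H)$. The gap
$\frac12+h(s)-r(s,a)-P_{sa}h$ equals $\frac12$ at $(0,2)$ and $(1,2)$, and is zero elsewhere.
By \eqref{eq:laurent}, these two actions remain strictly worse for $\gamma$ near $1$. So the
policy is Blackwell-optimal, $\rho^\star=\frac12\one$ and $\spn{h^\star}=H$.

With suitable actions, the expected travel times $0\to1$, $1\to2$, $2\to1$ and $1\to0$ are
$d$, $(1+\alpha d)/p\le2H+d$, $2H$ and $2$. Hence $D\le2H+2d\le4d$.

Every deterministic policy induces a birth-and-death chain that stays in place with
probability at least $\frac12$. Copies of such a chain can be coupled so as to preserve
their order, and then all have met by the time the copy started at $2$ reaches $0$. The
expectation of this time is $1/p+2/\alpha$ or $1/p+2$, and so at most $3/\alpha$. By Markov's
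inequality, $\tmix\le\lceil12/\alpha\rceil\le13n/m$.

Let $\pi$ be any policy that takes action 2 in state 0 with probability one, and let $\mu$ be
its stationary distribution. Balancing flows gives $\mu(2)\le\mu(1)$ and
$\mu(0)/d\ge\alpha\mu(1)$. Hence $\mu(0)\ge\alpha d(1-\mu(0))/2$, and so
$\mu(0)\ge\alpha d/3$. The suboptimality of $\pi$ is its average gap under $\mu$, so
\begin{equation}\label{eq:loss}
\rho^\star-\rho^\pi\ge\mu(0)/2\ge\alpha d/6 .
\end{equation}

\paragraph{A misleading sample.}
Let $E$ be the event that
\[
\Phat_{1,1}(0)=0,\qquad\Phat_{1,1}(2)\ge p(1+3\theta),\qquad\Phat_{2,1}(1)\le p(1+\theta),
\qquad\Phat_{0,2}(1)\ge\frac1{2d}.
\]
Let $P'$ agree with $P$ except in the row $(1,1)$, which now moves to $2$ with probability
$p(1+4\theta)\le2p$ and otherwise stays in place. Let $\P'$ be the law of the data under
$P'$. Under $\P'$ the first condition always holds. Since $np\theta^2=m$ and $n/d\ge m$,
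Chebyshev's inequality bounds the failure probabilities of the other three by $2/m$, $1/m$
and $4/m$. Thus $\P'(E)\ge\frac12$. The $\chi^2$-divergence of $P'_{1,1}$ from $P_{1,1}$ is
\[
\alpha+\frac{(4p\theta)^2}{p}+\frac{(4p\theta-\alpha)^2}{1-p-\alpha}
\le\alpha+16\alpha+32p\alpha\le25\alpha .
\]
By Cauchy--Schwarz, $\P'(E)^2\le\P(E)(1+25\alpha)^n$. Hence
$\P(E)\ge\frac14e^{-25m}\ge e^{-26m}$.

\paragraph{The output on $E$.}
Let $\pi'$ take action 2 in state 0 and action 1 elsewhere. On $E$ its empirical gain is the
constant
\[
\rhohat=\frac{\Phat_{1,1}(2)}{\Phat_{1,1}(2)+\Phat_{2,1}(1)}
\ge\frac{1+3\theta}{2+4\theta}\ge\frac12+\frac\theta3 .
\]
Its empirical bias increases by $\rhohat/\Phat_{0,2}(1)\le2d$ from state 0 to state 1, and by
$\rhohat/\Phat_{1,1}(2)\le2H$ from state 1 to state 2. So the bias has span at most $4d$. By
\eqref{eq:vlower}, for every $\gamma$,
\[
\Vhat_\gamma^\star(0)-\Big(\frac12+\gamma\Vhat_\gamma^\star(0)\Big)
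=(1-\gamma)\Vhat_\gamma^\star(0)-\frac12\ge\frac\theta3-4(1-\gamma)d .
\]
The left side is the empirical discounted gap of action 1 in state 0. Every policy $\pi$
therefore satisfies
\[
\Vhat_\gamma^\star(0)-\Vhat_\gamma^\pi(0)\ge\pi(1|0)\Big(\frac\theta3-4(1-\gamma)d\Big).
\]
Take $\pi=\pihat$. If $\eta>0$, set $\gamma=1-\eta$. The left side is then zero, while
$4\eta d\le\frac49\sqrt{Hm/n}<\theta/3$. If $\eta=0$, let $\gamma\uparrow1$. The left side
then tends to zero by \eqref{eq:laurent}, while the bracket tends to $\theta/3$. In both
cases $\pihat(1|0)=0$, and \eqref{eq:loss} completes the proof.\qed

\end{document}
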